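\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qq}{\bm{q}}
\newcommand{\zz}{\bm{z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\key}{\mathsf{k}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\spn}{span}

\title{\bfseries Extrinsic Curvature Obstructs Deterministic Acceleration\\ on Flat Manifolds Given by a Constraint Oracle}
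\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization problems on manifolds are often solved by embedding the manifold in Euclidean space and enforcing constraints, so that geodesics and parallel transport are never computed. We show that this can cost a polynomial factor in oracle complexity. We consider an $L$-smooth convex objective on a high-dimensional submanifold that is isometric to Euclidean space, has reach at least $\tau$, and is known only through projections of nearby points and tangent spaces. Let $D$ bound the distance to a minimizer, let $\varepsilon$ be the accuracy, and put $R=D/\tau$ and $\kappa=LD^2/\varepsilon$. With exact geodesics and transport, $\bigO(\sqrt\kappa)$ queries suffice. Without them, for large $R$ and $R\le\kappa\le R^3$, every deterministic method needs $\Omega((R/\log\kappa)^{4/5}\kappa^{1/5})$ queries, which can be polynomially more than $\sqrt\kappa+R$. Conversely, for $\kappa\ge R$ we give a deterministic method that uses $\widetilde\bigO(\sqrt\kappa+R^{2/3}\kappa^{1/3})$ queries, and a randomized one that uses $\widetilde\bigO(\sqrt\kappa+R^{4/5}\kappa^{1/5})$, with accuracy and cost measured in expectation. The exact deterministic exponent remains open.
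\end{abstract}

\tableofcontents

\section{Introduction}

We study the cost of solving
\begin{equation}\label{problem}
\min_{\qq\in\Q}f(\qq)
\end{equation}
when the Riemannian manifold $\Q$ is presented as a constraint set,
\begin{equation}\label{constraints}
\Q=\{\qq\in\R^n\mid\bm\psi(\qq)=\bm 0\}.
\end{equation}
Fran\c ca, Barp, Girolami and Jordan \cite{FBGJ} build a general theory on this presentation. They discretize a damped, constrained Hamiltonian system with a dissipative version of RATTLE \cite{Andersen}, which needs constraint values and Jacobians but neither geodesics nor parallel transport. They appeal to Nash's theorem \cite{Nash} to argue that nothing is lost in passing to \eqref{constraints}, obtain an accelerated rate near a minimizer, and ask for global rates.

Nash's theorem preserves the optimization problem, but it says nothing about the information available to an algorithm. We ask how far from a minimizer \emph{any} method can remain accelerated if it sees the manifold only through its constraints. To isolate the effect of the embedding we take $\Q$ to be flat and $f$ to be convex. Intrinsically, \eqref{problem} is then an ordinary convex program, which Nesterov's method \cite{Nesterov} solves in $\bigO(\sqrt\kappa)$ steps, where $\kappa=LD^2/\varepsilon$. A step longer than the reach $\tau$ may leave the region where the constraints can be solved, so one also expects to pay about $R=D/\tau$ queries for travel. The natural guess for the total is $\sqrt\kappa+R$. We show that this guess is wrong for deterministic methods.

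Known geometric obstructions to acceleration are intrinsic. Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB1} showed that negative curvature prevents full acceleration. Criscitiello and Boumal \cite{CB2} later proved lower bounds that add a curvature term to a Euclidean one, and Criscitiello \cite{C26} obtained a tight product bound for Lipschitz objectives on hyperbolic space. In these works the manifold is known, as it is for the accelerated methods of \cite{KY,MRP}, and the curvature penalty disappears when the manifold is flat. Inexact retractions and transports are analyzed in \cite{DGM} for nonsmooth problems. Other negative results concern particular methods such as the heavy ball \cite{GTD,Orvieto}, or inexact gradients \cite{DGN}. Our oracle is exact and our manifold has zero curvature. We are not aware of an earlier lower bound beyond $\sqrt\kappa+R$ in this setting.

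Our contributions, all for flat manifolds and smooth convex objectives, are the following:
\begin{itemize}
\item We prove that, in high dimension, every deterministic method using the constraint oracle needs $\widetilde\Omega(R^{4/5}\kappa^{1/5})$ queries when $R$ is large and $R\le\kappa\le R^3$. At $R=\sqrt\kappa$ this is $\kappa^{3/5}$ in place of $\kappa^{1/2}$. A single exact geodesic step would solve the hard instances.
\item We give a deterministic method, using only this oracle, that needs $\widetilde\bigO(\sqrt\kappa+R^{2/3}\kappa^{1/3})$ queries when $\kappa\ge R$. It remains accelerated up to distance $\tau\kappa^{1/4}$ from a minimizer.
\item We show that a randomized correction of the transport extends this distance to $\tau\kappa^{3/8}$, with guarantees in expectation. Its exponents equal those of the deterministic lower bound.
\end{itemize}

Sec.~\ref{sec:framework} defines the problem class and the oracle. Secs.~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds and sketch their proofs, and Sec.~\ref{sec:conclusion} lists what remains open. Complete proofs are in the Appendix.

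\textit{Notation.} The letters $c,C$ denote positive absolute constants that may change between occurrences; they never depend on a dimension. A tilde on $\bigO$ or $\Omega$ hides powers of $\log\kappa$. We write $|\cdot|$ for the Euclidean norm, $g_0$ for the Euclidean metric, and $|d\Gamma|^2$ for the metric induced by a map $\Gamma$. The \emph{1-jet} of a map at a point consists of its value and its differential there.

\section{General Framework}\label{sec:framework}

\subsection{Flat manifolds and the constraint oracle}

A closed set has \emph{reach} at least $\tau$ if every point $\zz$ at distance less than $\tau$ from it has a unique nearest point $\Pi(\zz)$ in it \cite{Federer}. For a submanifold, this bounds the second fundamental form by $1/\tau$.

\begin{assumption}\label{ass}
The set $\Q\subset\R^n$ is a smooth, properly embedded submanifold of reach at least $\tau$, and there is a Riemannian isometry $\iota:\R^d\to\Q$. The function $F=f\circ\iota$ is convex and has an $L$-Lipschitz gradient. A point $\qq_0\in\Q$ is given, at intrinsic distance at most $D$ from a minimizer.
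\end{assumption}

\begin{definition}\label{oracle}
The \emph{constraint oracle} accepts any $\zz\in\R^n$. If $\dist(\zz,\Q)\ge\tau$ it answers ``outside.'' Otherwise it returns $\qq=\Pi(\zz)$, the tangent space $T_{\qq}\Q$, the value $f(\qq)$ and the Riemannian gradient $\grad f(\qq)$, all exactly.
\end{definition}

A method is told $n,d,L,D,\tau,\qq_0$ and an accuracy $\varepsilon$, but not $\iota$. Its memory and computation are unlimited. It must output $\qq_0$ or a returned point, and it succeeds if $f-\min f\le\varepsilon$ there. Any other feasible output could be queried at the cost of one more call. Up to scaling, the parameters enter only through
\begin{equation}
R\equiv D/\tau,\qquad \kappa\equiv LD^2/\varepsilon .
\end{equation}

\subsection{Relation to constrained integrators}

The oracle evaluates the (redundant) constraint map $\bm\psi(\zz)=\zz-\Pi(\zz)$ near $\Q$, and its Jacobian at feasible points. With the identity as preconditioner, a step of dissipative RATTLE \cite{FBGJ} uses the Riemannian gradient, tangential projections, and a zero of $\bm\psi$ in an affine normal space. All of these can be computed from the oracle, the last by iteration. The same holds for methods that use projections as retraction and as vector transport.

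Under Assumption~\ref{ass}, the dissipative geodesic equation of \cite{FBGJ} with damping $3/t$ becomes, in the coordinates $\iota$, the equation of Su, Boyd and Cand\`es \cite{SBC}. Started from rest, it satisfies $f(\qq(t))-\min f\le2D^2/t^2$ for every embedding. A discretization that matched this rate uniformly, with step size of order $L^{-1/2}$ and polylogarithmically many queries per step, would therefore use $\widetilde\bigO(\sqrt\kappa)$ queries.

\section{A Lower Bound for Deterministic Methods}\label{sec:lower}

\begin{theorem}\label{thm_lower}
There are absolute constants $c,C>0$ such that, whenever $C\le R\le\kappa\le R^3$, there are dimensions $d,n$ with the following property. For every deterministic method using the constraint oracle, there is an instance satisfying Assumption~\ref{ass} on which the method needs more than
\begin{equation}\label{lower}
c\,(R/\log\kappa)^{4/5}\,\kappa^{1/5}
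\end{equation}
queries to succeed. In this instance, the geodesic from $\qq_0$ in the direction $-\grad f(\qq_0)$ reaches a minimizer at distance $D$.
\end{theorem}

\begin{proof}[Proof sketch]
A flat manifold of reach $\theta^{-1/2}$ can conceal a bend of angle $\theta$ in a slab of bounded width. Outside the slab, the oracle answers exactly as if the method's path were straight. The objective could reveal the bend, since a gradient seen on both sides acts as a compass. We therefore first insert one bend per query, each toward a new direction, and adjust the objective so that every gradient seen beyond these bends is orthogonal to the path. After about $1/\theta$ queries, we use slabs that were never inspected to turn the path by a right angle. No gradient detects this turn, and it leaves every visited point at most $\bigO(1/\theta)$ further along the true descent direction. The construction then restarts ahead of those points. Repeating it $M$ times takes about $M/\theta$ queries, with $R\approx M\theta^{-1/2}$ and $\kappa\approx M\theta^{-3}$. A final isometric map makes long jumps useless, at the price of the logarithm. See Appendices~\ref{app:tools}--\ref{app:lower}.
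\end{proof}

The theorem concerns guarantees that are uniform over the class. It does not conflict with local rates, or with error bounds whose constants depend on the instance. The dimension $d$ is of the order of \eqref{lower}, and we make no attempt to keep $n$ small.

\section{Acceleration from Projections}\label{sec:upper}

\begin{theorem}\label{thm_upper}
Suppose that Assumption~\ref{ass} holds and $\kappa\ge\max\{R,2\}$. There is a deterministic method using the constraint oracle that succeeds after at most
\begin{equation}
C\big(\sqrt\kappa+R^{2/3}\kappa^{1/3}\big)\log^2\kappa
\end{equation}
queries. There is also a randomized method whose output satisfies $\E f-\min f\le\varepsilon$ and whose expected number of queries is at most
\begin{equation}
C\big(\sqrt\kappa+R^{4/5}\kappa^{1/5}\big)\log^2\kappa .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
We run Nesterov's method with constant friction $\beta$ and subdivide each step until projections transport the momentum with relative error $\lambda$. Friction absorbs this error if $\lambda\lesssim\beta$. Sampling the transport defect on a random dyadic subinterval reduces the bias to $\lambda^2$, and then $\lambda\lesssim\sqrt\beta$ suffices. Up to logarithms the cost is $\beta\kappa+R^2/(\kappa\beta\lambda)$, and we optimize over $\beta$. See Appendix~\ref{app:upper}.
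\end{proof}

Comparing exponents in the two theorems bounds the radius within which acceleration is possible.

\begin{corollary}
Let $R=\kappa^a$ with $0\le a\le1$ fixed and $\kappa\to\infty$, and consider the worst case over all dimensions and all instances satisfying Assumption~\ref{ass}. With the constraint oracle, $\widetilde\bigO(\sqrt\kappa)$ queries suffice deterministically if $a\le1/4$, and in expectation with randomization if $a\le3/8$. If $a>3/8$, deterministic methods need $\widetilde\Omega(\kappa^{(4a+1)/5})$ queries. For $3/8<a<1$, this exceeds $\sqrt\kappa+R$ by a power of $\kappa$.
\end{corollary}

If $F$ is also $\mu$-strongly convex, the choice $\varepsilon=\mu D^2/8$ halves the distance bound. Restarting the deterministic method then costs $\widetilde\bigO(\sqrt{L/\mu})$ queries per halving, provided $D\le\tau(L/\mu)^{1/4}$.

\section{Conclusion}\label{sec:conclusion}

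An isometric embedding preserves an optimization problem and its continuous-time rates, but it need not preserve its oracle complexity. On a flat manifold known only through its constraints, a deterministic method can be forced to pay polynomially more than $\sqrt\kappa+R$. This limits any uniform global version of the accelerated rates sought in \cite{FBGJ}, for every deterministic integrator that works through this oracle.

Our bounds are not tight. The deterministic exponent of $\kappa/R$ lies between $1/5$ and $1/3$, and we prove no lower bound for randomized methods. The hard objectives are not strongly convex. The lower bound also says nothing about fixed dimension, about embeddings with uniformly bounded higher derivatives, or about manifolds given by explicit formulas, such as spheres.

\appendix

\section{Isometric Maps with Bounded Curvature}\label{app:tools}

\subsection{Tame maps}

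A smooth map $\iota$ from $\R^a$ to a Hilbert space is \emph{tame at scale $\varrho$} if
\begin{equation}\label{tame}
|d\iota|^2=g_0,\qquad\|D^2\iota\|\le C/\varrho,\qquad|\iota(x)-\iota(x')|\ge c\min\{\varrho,|x-x'|\}.
\end{equation}
Tameness is preserved by a bounded number of compositions, and by products with identity maps. Differentiating the first condition shows that $D^2\iota$ is normal to the image. We use three further facts.

\emph{Reach.} A closed submanifold has reach at least $r$ if and only if $\dist(q'-q,T_q)\le|q'-q|^2/(2r)$ for all its points $q,q'$ \cite[Thm.~4.18]{Federer}. In that case $\Pi(q+v)=q$ for every normal vector $v$ at $q$ with $|v|<r$ \cite[Thm.~4.8]{Federer}. The image of a tame map into $\R^n$ is closed and has reach at least $c\varrho$. Indeed, the criterion follows from Taylor's formula when $|x-x'|\le\varrho$, and from $|q'-q|\ge c\varrho$ otherwise.

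\emph{Reparametrization.} Let $\Phi$ be a diffeomorphism of $\R^a$ with absolute bi-Lipschitz constants, and suppose that
\begin{equation}\label{realize}
|d\Gamma|^2=|d\Phi|^2,\qquad\|D^2\Gamma\|\le C/\varrho,\qquad|\Gamma(Y)-\Gamma(Y')|\ge c|Y-Y'|.
\end{equation}
We then say that $\Gamma$ \emph{realizes} $\Phi$. The map $\Gamma\circ\Phi^{-1}$ is tame, because its second derivative is the normal part of $D^2\Gamma[D\Phi^{-1}\cdot,D\Phi^{-1}\cdot]$.

\emph{Truncation.} Take a smooth unit-speed plane curve $(h_1,h_2)$ with curvature at most $1/\varrho$, equal to $(t,0)$ on a prescribed interval, with both components nondecreasing and $h_1$ bounded. Applied to every coordinate, it gives a tame map $\R^a\to\R^a\times\R^a$. Hence $(\iota\circ h_1,h_2)$ is tame and equals $(\iota,0)$ on a prescribed cube. Its range is finite dimensional if $\iota$ maps bounded sets into finite-dimensional subspaces.

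\subsection{Maps into spheres}

The next construction is a compactly supported variant of random features \cite{RR}.

\begin{lemma}\label{lem_sphere}
For all $a,p\ge1$ there is a map $\Lambda_p=(\Lambda_p^i)_i$ from $\R^a$ to the unit sphere of $\ell^2$ that is tame at scale $1$. Each bounded set meets the supports of finitely many components, and
\begin{equation}\label{overlap}
\sum_{i:\ y'\in\operatorname{supp}\Lambda_p^i}\Lambda_p^i(y)^2\le(13/16)^p\qquad\text{if }|y-y'|\ge C\sqrt p .
\end{equation}
\end{lemma}

\begin{proof}
Let $b(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $b(t)=0$ otherwise. Normalize the curve $(b(t-i))_{i\in\mathbb Z}$ to have norm one. Strict log-concavity of $b$ makes the result regular and injective. Let $\phi$ be its parametrization by arclength. By periodicity $\phi$ is tame, and its components are nonnegative, with supports of some fixed length $T_0$. Put
\[
\Lambda_1(y)=\big(2^{-a/2}\phi(\xi\cdot y)\big)_{\xi\in\{\pm1\}^a},\qquad\Lambda_p(y)=\Lambda_1(y/\sqrt p)^{\otimes p}.
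\]
For uniformly random $\xi$ we have $\E(\xi\cdot v)^2=|v|^2$ and $\E(\xi\cdot v)^4\le3|v|^4$. By the Paley--Zygmund inequality, $|\xi\cdot v|\ge|v|/2$ with probability at least $3/16$. These three facts give \eqref{tame} for $\Lambda_1$.

Since $\Lambda_1\perp D\Lambda_1$, the map $\Lambda_p$ is isometric. Its second derivative in a unit direction is a sum of $p$ terms of norm at most $C/p$ and of $\binom p2$ mutually orthogonal terms of norm $2/p$, so it is bounded. Separation follows from
\[
0\le\Lambda_p(y)\cdot\Lambda_p(y')\le\big(1-c\min\{1,|y-y'|^2/p\}\big)^p .
\]
Finally, a component contributes to \eqref{overlap} only if all $p$ of its sign vectors satisfy $|\xi\cdot(y-y')|\le T_0\sqrt p$. For $|y-y'|>2T_0\sqrt p$ this event has probability at most $(13/16)^p$.
\end{proof}

\subsection{Wrinkles}

We use two classical theorems about a compact manifold without boundary. First, every smooth metric is induced by a smooth map into some Euclidean space \cite{Nash}. Second, let $u$ be a smooth \emph{free} map, meaning that its first and second partial derivatives are everywhere linearly independent; such maps exist. Then there is $\delta>0$ such that, for every smooth symmetric tensor $E$ with $\|E\|_{C^{2,1/2}}\le\delta$, some smooth $v$ with $\|v\|_{C^2}\le1$ satisfies $|d(u+v)|^2=|du|^2+E$ \cite{Gunther}. The patching in the next proof is Nash's device for noncompact manifolds.

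\begin{lemma}\label{lem_nash}
Fix $a\le3$ and $A\ge1$, and then a sufficiently small $r>0$. Every smooth metric $g$ on $\R^a$ with $g\ge g_0/A$ and $\|g\|_{C^3}\le A$ is induced by a smooth map $\mathcal N$ with $|\mathcal N|\equiv r$. The dimension of the target and $\|\mathcal N\|_{C^2}$ are bounded in terms of $A$ and $r$.
\end{lemma}

\begin{proof}
First consider such metrics on a fixed torus. Choose a free map $u$, scaled so that $|du|^2\le g_0/(2A)$. By the Arzel\`a--Ascoli theorem, finitely many of these metrics, $g^{(1)},g^{(2)},\dots$, form a $\delta$-net in $C^{2,1/2}$. Write
\[
g=\big(g^{(i)}-|du|^2\big)+\big(|du|^2+g-g^{(i)}\big)
\]
and apply the two theorems to the two summands. This gives uniformly bounded maps. Wrapping each coordinate isometrically around a small circle puts the image in the sphere of radius $r$.

On $\R^a$, let $\phi_z$, $z\in\mathbb Z^a$, be the translates of a smooth function supported in $(-1,1)^a$, with $\sum\phi_z^2=1$. For small $r$, the metric $g'=g-r^2\sum d\phi_z^2$ is at least $g_0/(2A)$. Using a cutoff, extend its restriction to $z+[-1,1]^a$ to a torus of side $4$. The first step gives a map $\mathcal N_z$ that induces $g'$ on this cube, and
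$|d(\phi_z\mathcal N_z)|^2=\phi_z^2g'+r^2d\phi_z^2$.
Place the maps $\phi_z\mathcal N_z$ in $2^a$ orthogonal subspaces according to the parity of $z$, and add them.
\end{proof}

Fix one map $\mathcal N$ for each metric. Write the variables as $(u,t)\in\R^{a-1}\times\R$, and let $\mathcal C(u)$ be a product of unit-speed circles with $|\mathcal C|=r$. Suppose that $g_0+E$ satisfies the hypotheses of Lemma~\ref{lem_nash}, with map $\mathcal N$, and that $E$ vanishes wherever a given \emph{angle} $\vartheta(t)$ differs from $\pi/2$. We define the \emph{wrinkle}
\begin{equation}\label{wrinkle}
W[E](u;t)\equiv\big(\sin\vartheta(t)\,\mathcal N(u,t),\ \cos\vartheta(t)\,\mathcal C(u)\big).
\end{equation}
Because $|\mathcal N|=|\mathcal C|=r$, it satisfies
\begin{equation}\label{wrinkle_metric}
|dW[E]|^2=E+|du|^2+b(t)\,dt^2,\qquad b\equiv\sin^2\vartheta+r^2\vartheta'^2 .
\end{equation}
Where $\vartheta=0$, the wrinkle takes its \emph{resting value} $(0,\mathcal C(u))$, which does not depend on $E$. A wrinkle thus induces $E$ up to diagonal terms in one variable, and these can be compensated by slowing down the coordinate functions.

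We use two kinds of smooth angles. The angle $\vartheta_\perp$ is $0$ for $|t|\le1/2$ and $\pi/2$ for $|t|\ge1$. The angles $\vartheta_i$, $i\in\mathbb Z$, are translates of one another, equal to $\pi/2$ on $[10i+2,10i+8]$ and to $0$ outside $[10i+1,10i+9]$. The corresponding coefficients in \eqref{wrinkle_metric} are $b_\perp$ and $b_i$. Throughout, $r$ is a small absolute constant.

\section{Hidden Bends}\label{app:bends}

Let $m$ be a large integer, and put
\begin{equation}
\theta=\pi/(4m),\qquad\varrho=\theta^{-1/2}.
\end{equation}
The $i$th \emph{cell} is $I_i=[10i,10i+10)$, and its \emph{core} is $[10i+4,10i+6]$. Let $\chi_i$ be translates of one smooth nondecreasing function, with $\chi_i$ rising from $0$ to $1$ across the $i$th core.

\subsection{A chain of bends in distinct directions}

Let $J\subset\{1,\dots,m\}$, and let $e_0$ and $(e_j)_{j\in J}$ be orthonormal vectors in $\R^d$. Write points as $Y=se_0+\sum_{j\in J}y_je_j+x$, with $x$ orthogonal to these vectors.

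Let $\gamma$ be the unit-speed curve that equals $se_0$ for $s\le10$ and is straight except in the cores indexed by $J$. In the $j$th core its tangent is $T=\cos\omega_j\,T_j^-+\sin\omega_j\,e_j$, where $\omega_j=\theta\chi_j$ and $T_j^-$ is the incoming tangent. Denote the outgoing tangent by $T_j$, and define
\[
\nu_j(s)=-\sin\omega_j(s)\,T_j^-+\cos\omega_j(s)\,e_j,\qquad w_j=\nu_j(+\infty).
\]
For every $s$, the vectors $T(s)$ and $\nu_j(s)$, $j\in J$, are orthonormal. Fix a smooth compactly supported function $B$ with $B(y)=y$ on $[-1,1]$, let $G(y)=y-B(y)$, and set
\begin{equation}\label{Phi}
\Phi_J(Y)=\gamma(s)+\sum_{j\in J}\Psi_j+x,\qquad\Psi_j=G(y_j)\,w_j+B(y_j)\,\nu_j(s).
\end{equation}
We have $\partial_{y_j}\Phi_J-e_j=\bigO(\theta)$ and $\partial_s\Phi_J-e_0=\bigO(\theta\sqrt m)$. Hence $\|D\Phi_J-I\|\le C\sqrt\theta\le1/2$, and $\Phi_J$ is a bi-Lipschitz diffeomorphism. It is a rigid motion on the half-space where $s$ lies beyond the last core of $J$.

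\begin{lemma}\label{lem_chain}
There are maps $\Gamma_J$ that realize $\Phi_J$ in the sense of \eqref{realize}, with values in a fixed Euclidean space containing $\R^d$, such that:
\begin{enumerate}
\item[(i)] If $j$ exceeds every element of $J$, then $\Gamma_{J\cup\{j\}}$ and $\Gamma_J$ have the same 1-jet at every $Y$ with $Y\cdot e_j=0$ and $s\notin I_j$.
\item[(ii)] The component $\Gamma_J\cdot e_0$ is an increasing function of $s$. For $s\ge10(m+2)$ it equals $s$, and $\partial_s\Gamma_J=e_0$.
\item[(iii)] If $u\in\R^d$ is orthogonal to $e_0$ and to all $e_j$, then $\Gamma_J\cdot u=Y\cdot u$ and $\partial_u\Gamma_J=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The metric.} We have $d\Psi_j=(G'w_j+B'\nu_j)\,dy_j-\omega_j'B\,T\,ds$ and
\[
T\cdot w_j=-\sin(\theta-\omega_j)\prod_{l\in J,\ l<j}\cos(\theta-\omega_l).
\]
Let $\mu_i(s)=\int_s^\infty(1-\chi_i)$. Since $m\theta^2=\bigO(\theta)$, it follows that $T\cdot w_j=\theta\mu_j'+\bigO(\theta^2)$ in $C^3$. Expanding, with $G'+B'=1$, we obtain
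\begin{equation}\label{chain_metric}
|d\Phi_J|^2=g_0+\sum_{j\in J}\big(2\theta\,d\mu_j\,dG(y_j)+V_j+E_{0j}\big)+\sum_{l<j\text{ in }J}E_{lj},
\end{equation}
where
\begin{align*}
V_j&=\big[(1-\theta\chi_j'B(y_j))^2-1\big]ds^2,\\
E_{0j}&=2G'\big[(1-\omega_j'B)\,T\cdot w_j-\theta\mu_j'\big]ds\,dy_j-2G'B'(1-\nu_j\cdot w_j)\,dy_j^2,\\
E_{lj}&=2\,d\Psi_l\cdot d\Psi_j=2\,d\big[B(y_l)\,\nu_l(s)\cdot w_j\big]\,dG(y_j).
\end{align*}
To check the last identity, note that both sides vanish beyond the $l$th core, and that up to the end of that core $\nu_j=e_j\perp\Psi_l$. Moreover, $\nu_l\cdot w_j$ equals $-\sin\theta\sin(\theta-\omega_l)$ times a power of $\cos\theta$. Thus $V_j$ is $\bigO(\theta)$ in $C^3$ and vanishes outside the $j$th core. Each $E_{lj}$, including $l=0$, is $\bigO(\theta^2)$ in $C^3$ and vanishes for $|y_j|\le1$.

\emph{The map.} Choose smooth nondecreasing functions $\bar s_l(s)$, with fixed profiles, as follows. For $l\ge1$, $\bar s_l$ equals $s$ on the $l$th core and is locally constant outside $[10l+3,10l+7]$. The function $\bar s_0$ equals $s$ for $s\le10(m+1)$ and is constant for $s\ge10(m+2)$. Pulling back by $s\mapsto\bar s_l$ leaves $E_{lj}$ unchanged.

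Set $y_i\equiv0$ for $i\notin J$, including $i=0$, and let $A$ be a large absolute constant. For all $0\le l<i\le m$, consider the following maps, placed in mutually orthogonal subspaces orthogonal to $\R^d$:
\begin{align*}
U_i&=\sqrt\theta\,\big(\mu_i(s)+G(y_i)\big),\\
W_i&=\sqrt{A\theta}\;W\big[V_i/(A\theta)\big](y_i;s)&&\text{with angle }\vartheta_i,\\
W_{li}&=\sqrt A\,\theta\;W\big[E_{li}/(A\theta^2)\big](\bar s_l,y_l;y_i)&&\text{with angle }\vartheta_\perp .
\end{align*}
Here $V_i$ is given by the formula above for every $i$, and it vanishes on $y_i=0$. Unless $i\in J$ and $l\in J\cup\{0\}$, we define $W_{li}$ to be its resting value $\sqrt A\,\theta\,(0,\mathcal C(\bar s_l,y_l))$. By \eqref{wrinkle_metric} and \eqref{chain_metric}, these maps together induce
\[
|d\Phi_J|^2-g_0+a_0(s)\,ds^2+\sum_{j\in J}a_j(y_j)\,dy_j^2,
\]
where
\begin{align*}
a_0&=\sum_{i=1}^m\big(\theta\mu_i'^2+A\theta b_i\big)+A\theta^2\sum_{l=0}^m(m-l)\,\bar s_l'^2,\\
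a_j&=\theta G'^2+A\theta+A\theta^2\big[m-j+(1+\#\{l\in J:l<j\})\,b_\perp\big].
\end{align*}
We have $a_0\le\pi/4+\bigO(\theta)$ and $a_j=\bigO(\theta)$, and the derivatives of all these functions are $\bigO(\theta)$. Define $P_0$ and $P_j$ by $P_i'=\sqrt{1-a_i}$, with $P_j(0)=0$ and $P_0(s)=s$ for $s\ge10(m+2)$, where $a_0$ vanishes. Then
\[
\widetilde\Gamma_J=\Big(P_0(s)e_0+\sum_{j\in J}P_j(y_j)e_j+x,\ (U_i),\ (W_i),\ (W_{li})\Big)
\]
induces exactly $|d\Phi_J|^2$, and its first component gives the lower Lipschitz bound in \eqref{realize}.

Let $v$ be a unit vector with components $v_0$ along $e_0$ and $v_j$ along $e_j$, and put $v_i=0$ for the other indices $i$. The second derivatives along $v$ satisfy
\begin{gather*}
|D^2U_i|+|D^2W_i|\le C\sqrt\theta\,\big(\mathbf 1_{I_i}(s)v_0^2+v_i^2\big),\qquad|D^2W_{0i}|\le C\theta,\\
|D^2W_{li}|\le C\theta\big(\mathbf 1_{I_l}(s)v_0^2+v_l^2+v_i^2\big)\quad(l\ge1).
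\end{gather*}
The cells are disjoint, so the sum of the squares is at most $C(\theta+m\theta^2)\le C\theta$. The first component has second derivative $\bigO(\theta)$. Therefore $\widetilde\Gamma_J$ realizes $\Phi_J$.

\emph{Consistency.} Add an index $j$ larger than those of $J$. This changes neither $a_0$, nor the earlier $a_l$, nor the earlier tensors. The new wrinkles $W_{lj}$ take their resting values for $|y_j|\le1/2$. Hence $\widetilde\Gamma_{J\cup\{j\}}=\widetilde\Gamma_J$ on the hyperplane $Y\cdot e_j=0$.

At points of this hyperplane with $s\notin I_j$, the derivative $\partial_{y_j}\widetilde\Gamma_{J\cup\{j\}}$ is a constant unit vector $\hat e_j$. It consists of $P_j'(0)e_j$ and of the tangents at $y_j=0$ to the circles in $W_j$ and in $W_{ji}$, $i>j$. The image of the hyperplane is orthogonal to both $e_j$ and $\hat e_j$. Let $O_j$ be the rotation of the plane $\spn(e_j,\hat e_j)$ that takes $\hat e_j$ to $e_j$. These planes are mutually orthogonal for different $j$. Thus $\Gamma_J=(\prod_{j\in J}O_j)\,\widetilde\Gamma_J$ satisfies (i). Properties (ii) and (iii) follow from the formula for $\widetilde\Gamma_J$, since the rotations fix $e_0$ and $u$.
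\end{proof}

\subsection{A turn by a right angle}

\begin{lemma}\label{lem_turn}
There is a curve $\mathsf c$, tame at scale $\varrho$, with the following property. Put $S^0(\sigma,y)=(\mathsf c(\sigma),y)$. For every set $K\subset\{m+3,\dots,4m+2\}$ of size $2m$, there are a bi-Lipschitz diffeomorphism $\Theta$ of $\R^2$ and a map $S$ that realizes it, such that:
\begin{enumerate}
\item[(i)] If $\sigma\notin\bigcup_{i\in K}I_i$, then $S$ and $S^0$ have the same 1-jet at $(\sigma,0)$, and $\Theta$ is a rigid motion near this point.
\item[(ii)] If $\sigma<10(m+3)$, this motion is the identity. Otherwise, the first coordinate of $\Theta(\sigma,0)$ lies in $[10(m+3),50m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The diffeomorphism.} Let $K_1$ consist of the first $m$ elements of $K$, and let $K_2$ consist of the rest. Identify $\R^2$ with $\mathbb C$. For $a=1,2$, let $\gamma_a$ be the unit-speed curve with tangent angle $\theta\sum_{i\in K_a}\chi_i$ and with $\gamma_a(\sigma)=\sigma$ for $\sigma\le0$. Define
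\[
\Theta_a(\sigma,y)=\tfrac{1+\mathrm i}2\,\gamma_a(\sigma+y)+\tfrac{1-\mathrm i}2\,\gamma_a(\sigma-y),\qquad\Theta=\Theta_1\circ\Theta_2 .
\]
The differential of $\Theta_a$ rotates each of the two diagonal directions by an angle in $[0,\pi/4]$. Hence $\|e^{-\mathrm i\pi/8}D\Theta_a-I\|\le2\sqrt2\sin(\pi/16)<0.6$, and $\Theta$ is a diffeomorphism with absolute bi-Lipschitz constants. Its derivatives of orders two to four are $\bigO(\theta)$.

The map $\Theta_a$ is rigid near $(\sigma,y)$ whenever $[\sigma-|y|,\sigma+|y|]$ misses the cores of $K_a$. Let $\sigma_2$ be the left end of the first core of $K_2$. For $\sigma\ge\sigma_2$, the point $\gamma_2(\sigma)$ lies in the quadrant $\{\sigma'-|y'|\ge\sigma_2\}$. Since distinct cores are at least $8$ apart, $\Theta_1$ is rigid on the $3$-neighborhood of this quadrant. Consequently,
\begin{equation}\label{rigid}
\Theta\text{ is rigid near }(\sigma,y)\quad\text{if }|y|\le2\text{ and }\sigma\notin\textstyle\bigcup_{i\in K}[10i+2,10i+8].
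\end{equation}
It also follows that $\Theta(\cdot,0)$ is the unit-speed curve with tangent angle $\theta\sum_{i\in K}\chi_i$. This angle increases from $0$ to $\pi/2$ between $\sigma=10(m+3)$ and $\sigma=50m$, which gives (ii).

\emph{Decomposition of the metric.} Write $|d\Theta|^2=g_0+E\ge c_0g_0$, with $0<c_0\le1$ absolute. The tensor $E$ is bounded and its derivatives of orders one to three are $\bigO(\theta)$. By \eqref{rigid}, $|E|\le C\theta(1+|y|)$. Let $\zeta$ be a cutoff equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Put $E_0=\zeta(y)E$. For $j\ge1$, let $E_j$ be $\zeta(2^{-j}y)$ times the mollification of $E$ at scale $2^j$. Then $E_j$ vanishes for $|y|\le2^j$, and
\begin{equation}\label{dyadic}
|E_j-E|\le C\theta2^j,\qquad\|D^aE_j\|\le C\theta2^{j(1-a)}\quad(a=1,2,3).
\end{equation}
Let $A$ be a large absolute constant. Choose $h$ so that $2^h$ is a sufficiently small constant multiple of $1/\theta$, up to a factor of two, and define
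\[
\lambda_j=A\theta2^j,\quad Z_j=(E_j-E_{j+1})/\lambda_j\quad(j<h),\qquad\lambda_h=1-c_0/4,\quad Z_h=E_h/\lambda_h .
\]
Our choice of $h$ ensures $\sum_{j<h}\lambda_j\le c_0/16$ and $|E_h-E|\le c_0/2$, and hence $g_0+Z_h\ge c_0g_0/4$. We have
\[
E=(E-E_0)+\sum_{j\le h}\lambda_jZ_j .
\]
Let $\widehat Z_j$ be the tensor whose coefficients are those of $Z_j$ evaluated at $2^j(\sigma,y)$. By \eqref{dyadic}, the metrics $g_0+\widehat Z_j$ satisfy the hypotheses of Lemma~\ref{lem_nash} with absolute constants. The remaining tensor $E-E_0$ is $\bigO(\theta)$ in $C^3$. By \eqref{rigid}, it vanishes wherever $\sum_{i\in K}\vartheta_i(\sigma)\ne\pi/2$.

\emph{The map.} Take the orthogonal sum of
\begin{align*}
&\sqrt{\lambda_j}\,2^j\,W[\widehat Z_j](2^{-j}\sigma;2^{-j}y)&&\text{with angle }\vartheta_\perp,\quad0\le j\le h,\\
&\sqrt{A\theta}\;W\big[(E-E_0)/(A\theta)\big](y;\sigma)&&\text{with angle }\textstyle\sum_{i\in K}\vartheta_i,\\
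&\sqrt{A\theta}\;W[0](0;\sigma)&&\text{with angle }\textstyle\sum_{i\notin K}\vartheta_i .
\end{align*}
It induces $E+a_1(\sigma)\,d\sigma^2+a_2(y)\,dy^2$, where
\[
a_1=\sum_j\lambda_j+A\theta\sum_{i\in\mathbb Z}b_i(\sigma),\qquad a_2=A\theta+\sum_j\lambda_jb_\perp(2^{-j}y).
\]
Neither function depends on $K$. For small $r$ and $\theta$ both are at most $1-c_0/8$, and their derivatives are $\bigO(\theta\log(1/\theta))$. To obtain $S$, append two coordinates $P_1(\sigma)$ and $P_2(y)$ with $P_i'=\sqrt{1-a_i}$ and $P_i(0)=0$. Then $|dS|^2=|d\Theta|^2$, the new coordinates give the lower Lipschitz bound, and
\[
\|D^2S\|^2\le C\Big(\theta+\sum_j\lambda_j4^{-j}\Big)\le C\theta .
\]

Define $\mathsf c(\sigma)$ by the same formula at $y=0$, with resting values in the first two lines and with $K=\emptyset$ in the third. This curve is tame and independent of $K$. It equals $S(\sigma,0)$ outside the cells of $K$. At those points, $\partial_yS$ is a constant unit vector, made of $P_2'(0)$ and the tangent to the circle in the second line. This vector is independent of $K$ and orthogonal to every point of $\mathsf c$. Taking it as the last coordinate direction gives (i).
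\end{proof}

\subsection{An objective that does not detect the bends}

Given $J$ and $(e_j)_{j\in J}$, put $L=\sin^{-2}\theta$ and
\begin{gather}
\mathcal A_J=\big\{a\in\spn(e_j)_{j\in J}:\ 0\le a\cdot T_j\le e_0\cdot T_j\text{ for all }j\in J\big\},\\
H_J(X)=\max_{a\in\mathcal A_J}\Big(a\cdot X-\frac{|a|^2}{2L}\Big),\qquad F_J(X)=H_J(X)-e_0\cdot X .
\end{gather}
As in \cite{GN}, this is a smoothed maximum of linear functions. The gradient $\nabla H_J(X)$ is the projection of $LX$ onto $\mathcal A_J$. Hence $H_J$ is convex and $L$-smooth. It is nonnegative, it vanishes on $\R e_0$, and it depends only on the coordinates $X\cdot e_j$.

\begin{lemma}\label{lem_obj}
The following hold, where $i=\max J$ in (b) and (c).
\begin{enumerate}
\item[(a)] If $j$ exceeds every element of $J$ and $X\cdot e_j=0$, then $F_{J\cup\{j\}}$ and $F_J$ have the same 1-jet at $X$.
\item[(b)] If $X\cdot e_i>\sin\theta$, then $\nabla F_J(X)\perp T_i$.
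\item[(c)] If $\nabla F_J(X)\perp T_i$, then $F_J$ and $\nabla F_J$ are constant on the ray $X+tT_i$, $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $T_j=\cos\theta\,T_j^-+\sin\theta\,e_j$, where $T_j^-$ is the last tangent of $J$, or $e_0$ if $J$ is empty. Hence $\mathcal A_J\subset\mathcal A_{J\cup\{j\}}$. Deleting the $e_j$-component maps the larger set into the smaller one and does not increase the distance to $LX$. The two projections therefore agree.

(b) Let $a=\nabla H_J(X)$. Since $a\cdot T_i^-\ge0$ and $a\cdot T_i\le1$, we have $a\cdot e_i\le1/\sin\theta<LX\cdot e_i$. If $a\cdot T_i<e_0\cdot T_i$, a small increase of $a\cdot e_i$ would remain feasible and bring $a$ closer to $LX$. So $(a-e_0)\cdot T_i=0$.

(c) The hypothesis says that the upper constraint for $i$ is active at $a=\nabla H_J(X)$. Thus $T_i$ lies in the normal cone of $\mathcal A_J$ at $a$, and the projection of $L(X+tT_i)$ is still $a$. The gradient is constant along the ray and orthogonal to it, so the value is constant too.
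\end{proof}

\section{The Resisting Oracle}\label{app:lower}

Following Nemirovski and Yudin \cite{NY}, we build the instance while the method runs. We first treat methods that take short steps, and then remove this restriction.

\subsection{A game with short steps}

The state of the game consists of a manifold $\Sigma$ in a fixed Euclidean space, an objective on $\Sigma$, and a finite set of \emph{marked} points. The manifold is always the image of a map that is tame at scale $\varrho$. Initially one point is marked, and the value and gradient there are announced.

In each round, the player sees $\Sigma$ and marks a point at intrinsic distance at most $\varrho$ from a marked point. The adversary then announces the value and gradient at the new point. Before or after announcing, the adversary may replace the manifold and the objective. A replacement must keep all marked points on the manifold, with the same tangent spaces, and must preserve all announced data.

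\begin{proposition}\label{prop_game}
Let $k=\lfloor m/2\rfloor$, $M\ge1$ and $N=Mk$, and let $\ell=C/\theta$ with $C$ sufficiently large. In dimension $d=3N+3$, the adversary can play $N$ rounds so that the final objective is convex and $\sin^{-2}\theta$-smooth, and its value at every marked point exceeds the minimum by at least $M\ell$. A minimizer lies at distance $4M\ell$ from the initial point, along the geodesic in the direction of the negative gradient.
\end{proposition}

\begin{proof}
There are $M$ phases, $b=0,\dots,M-1$, of $k$ rounds each. Every phase has its own set $J$ and its own vectors $e_j$.

\emph{Blocks.} During a phase, its \emph{block map} is
\[
(S^0\times\mathrm{id})\circ\Gamma_J\circ\Phi_J^{-1}.
\]
Here $S^0$ acts on the coordinates along $e_0$ and along a unit vector $u$ as in Lemma~\ref{lem_chain}(iii), and its last coordinate is placed back along $u$. This map does not depend on $u$. At the end of the phase, we will choose $u$ and $K$ and replace $S^0$ by $S\circ\Theta^{-1}$. All block maps are tame at scale $\varrho$.

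\emph{Gluing.} In phase $b$, let $\iota_0,\dots,\iota_b$ be the block maps and $J_0,\dots,J_b$ their index sets. With $\Lambda=\varrho\Lambda_1(\cdot/\varrho)$ and $t=X\cdot e_0$, define
\begin{equation}\label{glue}
\iota(X)=\bigoplus_{a\le b}\alpha_a(t)\,\Lambda\big(\iota_a(X-a\ell e_0)\big).
\end{equation}
The weights are nonnegative and satisfy $\sum\alpha_a^2=1$. We take $\alpha_a=1$ for $|t-a\ell|\le\ell/4$, and also $\alpha_0=1$ for $t\le0$ and $\alpha_b=1$ for $t\ge b\ell$. Between consecutive plateaus, $\alpha_a$ and $\alpha_{a+1}$ are the cosine and sine of a fixed smooth function of $(t-a\ell)/\ell$.

Since $|\Lambda|=\varrho$, the induced metric is $g_0+\varrho^2\sum\alpha_a'^2\,dt^2$. It becomes Euclidean when $t$ is replaced by
\[
\xi(t)=\int_0^t\Big(1+\varrho^2\sum_a\alpha_a'^2\Big)^{1/2},\qquad1\le\xi'\le2 .
\]
In these coordinates \eqref{glue} is tame. The second derivative bound holds because $\ell\ge\varrho$. For separation, let $\alpha,\tilde\alpha$ be the weight vectors at two points, and let $\Lambda_a,\tilde\Lambda_a$ be the unweighted summands there. The squared distance between the images is
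\[
\varrho^2|\alpha-\tilde\alpha|^2+\sum_a\alpha_a\tilde\alpha_a|\Lambda_a-\tilde\Lambda_a|^2,
\]
and either $|\alpha-\tilde\alpha|\ge1$ or $\alpha\cdot\tilde\alpha\ge1/2$.

The positions $X$ of marked points will stay in a cube that depends only on $m$ and $M$. We truncate outside a larger cube, as in Appendix~\ref{app:tools}, so that all manifolds lie in one finite-dimensional space. This does not affect anything below.

The objective during the game is
\[
F(X)=-\xi(t)+\sum_{a\le b}H_{J_a}(X).
\]
Call a unit vector \emph{fresh} if it is orthogonal to $e_0$, to all vectors chosen earlier, and to the current positions of all marked points. There are fewer than $d$ conditions, so fresh vectors exist. We choose only fresh vectors. The summands of $F$ then depend on mutually orthogonal coordinates, so $F$ is convex and $L$-smooth in the Euclidean coordinates. The initial point is $X=0$.

\emph{Coordinates in a phase.} For the rest of phase $b$, translate $X$ so that $b\ell e_0$ is the origin. We write the position of a marked point as $X=\Phi_J(Y)$, and we keep $Y$ fixed when $J$ grows. At the start of the phase $J$ is empty, and we assume inductively that all marked points have $s\le0$.

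Each new $Y$ is within $2\varrho$ of an earlier one. Points marked before the phase are orthogonal to all of its vectors $e_j$. Hence every marked point satisfies $(\sum_jy_j^2)^{1/2}\le2k\varrho$. Since $|\nu_j\cdot e_0|\le\theta$, we obtain
\begin{equation}\label{drift}
\big|\Phi_J(Y)\cdot e_0-\gamma(s)\cdot e_0\big|\le C\theta\sum_j|y_j|\le C\theta k^{3/2}\varrho\le C/\theta .
\end{equation}
This bound depends only on the coordinates $y_j$. We choose $\ell/4$ larger than its right-hand side plus $50m$. A marked point with $s\ge0$ then lies in the interior of the region $\alpha_b=1$. In that region \eqref{glue} involves only the current block, and $F$ equals $F_J$ plus a constant and the terms of earlier phases. The changes below do not affect those terms.

\emph{One round.} After the player marks a point, let $j$ be the smallest positive index that exceeds all elements of $J$ and whose cell contains the coordinate $s$ of no marked point. At most $k$ indices are skipped during the phase, so $j\le2k\le m$. Choose $e_j$ fresh, add $j$ to $J$, and announce the data at the new point. We check that this replacement is allowed. All marked points have $Y\cdot e_j=0$ and $s\notin I_j$.

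If $s<10j$, then $\Phi_J$, $\Gamma_J$ and $F_J$ all keep their 1-jets, by \eqref{Phi}, Lemma~\ref{lem_chain}(i) and Lemma~\ref{lem_obj}(a). So nothing changes at this point.

If $s\ge10j+10$, the position moves from $X=\Phi_J(Y)$ to $X'=\Phi_{J\cup\{j\}}(Y)$, within the region $\alpha_b=1$. By Lemma~\ref{lem_chain}(i), the embedded point and its tangent space are unchanged. The differentials of $\Phi_J$ and $\Phi_{J\cup\{j\}}$ at $Y$ differ by a rotation of $\spn(T_j^-,e_j)$.

Suppose that data have already been announced at such a point. It was then marked in an earlier round of this phase, so $J$ is nonempty. Put $i=\max J$, so that $T_j^-=T_i$. We have $y_i=0$, because $e_i$ was chosen after this point was marked. The straight pieces of the new curve $\gamma$ before and after the $j$th core, when extended, meet at the point of the old curve with some parameter $\bar s$ in that core. Let $\bar X=\Phi_J(Y+(\bar s-s)e_0)$. Then
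\[
X=\bar X+t_1T_i,\qquad X'=\bar X+t_2T_j,\qquad t_1,t_2\ge0,
\]
and $\bar X\cdot e_j=0$. Since $y_i=0$, we also have $\bar X\cdot e_i\ge8\sin\theta$. By Lemma~\ref{lem_obj}(b,c), $F_J$ has the same value and gradient at $X$ and $\bar X$. This gradient is orthogonal to $T_i$ and to $e_j$, and hence to $T_j$. By Lemma~\ref{lem_obj}(a,c), $F_{J\cup\{j\}}$ has that value and gradient at $\bar X$ and at $X'$. The rotation of $\spn(T_i,e_j)$ fixes the gradient, so the announced data are preserved.

\emph{End of a phase.} Now $y_i=0$ at every marked point, where $i=\max J$. Among the $3m$ cells allowed in Lemma~\ref{lem_turn}, choose a set $K$ of $2m$ that contain the coordinate $s$ of no marked point. Choose $u$ fresh, and replace $S^0$ by $S\circ\Theta^{-1}$, keeping $F$.

At a marked point with $s<10(m+3)$, nothing changes, by Lemmas~\ref{lem_chain}(ii,iii) and~\ref{lem_turn}. At any other marked point, write $\Theta(s,0)=(s',y')$. By the same lemmas, the same embedded point, with the same tangent space, is now the image of
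\[
X'=X+(s'-s)T_i+y'u .
\]
The differentials of the old and new block maps differ by a rotation of $\spn(T_i,u)$. Since $s,s'\ge10(m+3)$, Lemma~\ref{lem_obj}(b,c) applies along the segment from $X$ to $X+(s'-s)T_i$. Moreover, $F$ does not depend on the coordinate along $u$. So the value and gradient agree at $X$ and $X'$, and the rotation fixes the gradient. This replacement is also allowed.

Since $s'\le50m$, estimate \eqref{drift} shows that every marked point now satisfies $X\cdot e_0<\ell/4$. Adding block $b+1$ changes the instance only where $X\cdot e_0\ge\ell/4$. It therefore preserves all data, and the inductive assumption holds for the next phase.

\emph{End of the game.} In the original coordinates, every marked point has $\xi<2M\ell$. Add $(\xi-2M\ell)_+^2/(4M\ell)$ to the objective. This preserves the announced data, convexity and $L$-smoothness. The minimum is $-3M\ell$, attained on the $e_0$-axis at $\xi=4M\ell$, whereas every marked point has value at least $-2M\ell$. The gradient at the initial point is $-e_0$.
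\end{proof}

\subsection{Proof of Theorem~\ref{thm_lower}}

\begin{proof}
We compose the manifolds of the game with an outer map whose coordinates are assigned only when the method comes close.

\emph{The outer map.} Choose $p=\bigO(\log N)$ with $(N+1)(13/16)^p\le1/100$, and let $\Delta=C\sqrt p$ be the distance in \eqref{overlap}. Rescale the game so that $\varrho$ becomes $\varrho'=C_1p$, where $C_1$ is a large absolute constant.

Apply Lemma~\ref{lem_sphere} to the ambient space of $\Sigma$. Truncate $\Lambda_p$ outside a cube that contains the $\Delta$-neighborhood of every point that can be marked. Only a finite set $\mathcal I$ of components of $\Lambda_p$ remains. Give each $i\in\mathcal I$ its own large set of ambient coordinates, and place the $i$th component in one of them, indexed by a \emph{key} $\key(i)$. Call the resulting map $\Lambda^\key$. It includes the component $h_2$ from the truncation, which needs no key.

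The instance is $\Q=\Lambda^\key(\Sigma)$, with the objective carried over from $\Sigma$. It is the image of a map that is tame at scale $1$. Its reach is therefore at least $4\tau_0$, for an absolute constant $\tau_0\le1/10$ that does not depend on $C_1$.

Whenever a point $y\in\Sigma$ is marked, we \emph{freeze} the keys of all components whose support contains $y$. Changing the other keys does not affect $\Lambda^\key$ near any marked point.

\emph{Answering a query.} If the keyed coordinates of a query $\zz$ have norm greater than $2$, we answer ``outside,'' which is correct for every choice of keys. Otherwise we record $\zz$ and reassign all unfrozen keys so that
\[
|z_{i,\key(i)}|\le\tau_0^2\big/\big(8\sqrt{|\mathcal I|}\big)
\]
for every recorded query. Each query excludes at most $256|\mathcal I|/\tau_0^4$ keys for each $i$, so this is possible if there are enough keys. From the moment $\zz$ is recorded, two facts hold for all subsequent keys:
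\begin{enumerate}
\item[(1)] If $y$ is at distance at least $\Delta$ from all points marked before $\zz$ was asked, then $|\zz-\Lambda^\key(y)|\ge1/2$.
\item[(2)] For each $y$, the quantity $|\zz-\Lambda^\key(y)|^2$ varies by at most $\tau_0^2/2$.
\end{enumerate}
To see this, consider the components that were unfrozen when $\zz$ was asked. The restriction of $\zz$ to their keys always has norm at most $\tau_0^2/8$, which gives (2). In the situation of (1), $h_1(y)$ is also at distance at least $\Delta$ from the marked points. By \eqref{overlap}, these components then carry squared norm at least $99/100$, which gives (1).

If $\dist(\zz,\Q)\ge2\tau_0$ for the current $\Q$, we answer ``outside.'' Otherwise let $\Lambda^\key(y)$ be the nearest point. By (1), $y$ is within $\Delta$ of a marked point. By \eqref{tame}, their intrinsic distance is at most $C\Delta\le\varrho'$. We therefore let the player mark $y$, and we let the adversary respond. If $|\zz-\Lambda^\key(y)|<\tau_0$, we return the data at $\Lambda^\key(y)$. If not, we answer ``outside.'' After $N$ queries, we complete any unused rounds by marking the initial point again.

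\emph{Consistency.} Suppose that $\zz$ led to a marked point $y$. The final manifold contains $\Lambda^\key(y)$, with the same tangent space, value and gradient. The vector $\zz-\Lambda^\key(y)$ is normal and shorter than the reach. So $\Lambda^\key(y)$ is still the nearest point, and the answer was correct.

Suppose instead that a recorded query $\zz$ was at distance at least $2\tau_0$ when asked, but is within $\tau_0$ of the image of a point $y'$ of the final $\Sigma$. By (1) and \eqref{tame}, $y'$ is within intrinsic distance $C\Delta$ of a point marked before $\zz$. The final $\Sigma$ and the one current at that query are tangent at this marked point. By Taylor's formula, the earlier $\Sigma$ contains a point $y$ with
\[
|y-y'|\le C\Delta^2/\varrho'\le\tau_0/2,
\]
provided $C_1$ is large. By (2), the distance from $\zz$ to the earlier $\Q$ was at most $(\sqrt{3/2}+1/2)\tau_0<2\tau_0$, a contradiction.

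Thus all answers are those of the constraint oracle with threshold $\tau_0$ on the final instance. An oracle with a smaller threshold can be simulated from this one.

\emph{Parameters.} In the units of Proposition~\ref{prop_game}, the distance bound is $4M\ell$, the threshold is of order $\varrho/p$, and every returned point has error at least $M\ell$. After rescaling lengths and values, the method therefore fails for $N\ge cM/\theta$ queries whenever
\[
R\ge CMp\,\theta^{-1/2},\qquad\kappa\ge CM\theta^{-3}.
\]
Given $R$ and $\kappa$, put $R'=R/\log\kappa$, and choose $m=\lceil(\kappa/R')^{2/5}\rceil$ and $M=\lfloor cR'\sqrt\theta\rfloor$. The hypothesis $C\le R\le\kappa\le R^3$ makes $m$ and $M$ large. Since $p=\bigO(\log\kappa)$, both conditions hold for small $c$. Finally, $N\ge cR'\theta^{-1/2}\ge cR'^{4/5}\kappa^{1/5}$.
\end{proof}

\section{Acceleration with Approximate Transport}\label{app:upper}

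In this section we scale lengths so that $\tau=1$ and $D=R$. We describe points and tangent vectors in the coordinates $\iota$, although the method manipulates only their images in $\R^n$.

On a set of reach at least $1$, two points at Euclidean distance $t<2$ have intrinsic distance at most $2\arcsin(t/2)$ \cite{BLW}, and $\Pi$ is $2$-Lipschitz on the $1/2$-neighborhood \cite[Thm.~4.8]{Federer}. We also have $\|D^2\iota\|\le1$ and $D\iota^TD^2\iota=0$. Integrating along a segment gives
\begin{equation}\label{proj_transport}
D\iota(x')^TD\iota(x)=I+\bigO(|x-x'|^2).
\end{equation}
The left-hand side represents the orthogonal projection from one tangent space to the other.

\subsection{Approximate geodesic steps}

\begin{lemma}\label{lem_move}
Let $0<\lambda\le1$. Given a point $x$ and tangent vectors $w,v$ there, one can compute with $\bigO(1+|w|^2/\lambda)$ queries a point $x'$ and a tangent vector $v'$ at $x'$ such that
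\[
|x'-x-w|\le\lambda|w|,\qquad|v'-v|\le\lambda|v| .
\]
With randomization, and with the same deterministic point $x'$, one can ensure in addition that $|\E v'-v|\le\lambda^2|v|$.
\end{lemma}

\begin{proof}
For small $u$, let $\iota(x^+)=\Pi(\iota(x)+D\iota(x)u)$. Then $|x^+-x|\le C|u|$. The normality condition reads
\[
D\iota(x^+)^TD\iota(x)u=\int_0^1D\iota(x^+)^TD\iota\big(x+t(x^+-x)\big)(x^+-x)\,dt,
\]
so \eqref{proj_transport} gives $x^+=x+u+\bigO(|u|^3)$. Take $m=\max\{1,\lceil C|w|^2/\lambda\rceil\}$ such substeps, starting with $u=w/m$, and project $u$ and $v$ onto each new tangent space. The accumulated relative errors are $\bigO(m|u|^2)=\bigO(\lambda/C)$. This proves the deterministic claim.

For the randomized claim we use a randomized telescoping sum, as in \cite{RG}. Within one substep, the curve $x(t)=\iota^{-1}\Pi(\iota(x)+tD\iota(x)u)$ is $C|u|$-Lipschitz. For an interval $Z=[a,b]\subset[0,1]$ with left and right halves $Z_-$ and $Z_+$, put
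\[
P_Z=D\iota(x(b))^TD\iota(x(a)),\qquad\Delta_Z=P_{Z_+}P_{Z_-}-P_Z .
\]
By \eqref{proj_transport}, $\Delta_Z=\bigO(|Z|^2|u|^2)$ and
\[
\Delta_Z=(P_{Z_+}-I)+(P_{Z_-}-I)-(P_Z-I)+\bigO(|Z|^4|u|^4).
\]
The sum over all dyadic intervals telescopes to $I-P_{[0,1]}+\bigO(|u|^4)$. Draw a dyadic interval $Z=[a,b]$ with probability $|Z|^2/2$, and transport $v$ by
\[
\widehat P=P_{[0,1]}+2|Z|^{-2}P_{[b,1]}\,\Delta_Z\,P_{[0,a]} .
\]
This takes three extra queries, and it gives $\widehat P=I+\bigO(|u|^2)$ and $\E\widehat P=I+\bigO(|u|^4)$. We still transport $u$ by plain projection. With independent draws, the total relative bias is $\bigO(m|u|^4)\le\lambda^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_upper}}

\begin{proof}
By increasing $L$ by a constant factor, we may assume that $\kappa$ is large. The initial error is at most $\kappa\varepsilon/2$. We run $h=\lceil\log_2\kappa\rceil$ stages, indexed by $j=h,\dots,1$. Stage $j$ reduces a bound on the expected error from $2^j\varepsilon$ to $2^{j-1}\varepsilon$.

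In stage $j$, divide $F$ by $2^{j+1}L$. The objective is then $\frac12$-smooth, and the initial expected error is at most $\phi=R^2/(2\kappa)$. Let $x_\star$ be the minimizer of Assumption~\ref{ass}. We will show that a stage increases the mean squared distance to $x_\star$ by at most $R^2/h$. We may therefore assume that its starting point satisfies $\E|y_0-x_\star|^2\le2R^2$.

\emph{Parameters.} Let $C_0h/\sqrt\kappa\le\beta\le1$, where $C_0$ is large, and let $c_0$ be small. For the deterministic method put $\lambda=\nu=c_0\beta/h$. For the randomized method put $\lambda=c_0\sqrt\beta/h$ and $\nu=\lambda^2$. In both cases $\nu$ bounds the relative bias in Lemma~\ref{lem_move}, and
\[
\lambda^2\le\nu\le c_0\beta,\qquad\eta\equiv\lambda+\nu/\beta\le2c_0/h .
\]

\emph{Iteration.} We perturb Nesterov's scheme \cite{Nesterov} and its usual potential function. Start with $v_0=0$, and write $u_k=(1-\beta)v_k$. Using Lemma~\ref{lem_move}, move from $y_k$ along $u_k$, carrying $u_k$, to a point $x_k$. Let $g_k=\nabla F(x_k)$, and subtract it from the carried vector. Then move along $-g_k$, carrying this difference, to obtain $y_{k+1}$ and $v_{k+1}$.

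Put $r_k=|v_k|+|g_k|$, and let $\E_k$ denote expectation given the history up to $(y_k,v_k)$. This history determines $x_k$, $g_k$ and $y_{k+1}$. We have
\begin{gather*}
x_k=y_k+u_k+\bigO(\lambda|v_k|),\qquad y_{k+1}=x_k-g_k+\bigO(\lambda|g_k|),\\
v_{k+1}=u_k-g_k+e_k,\qquad|e_k|\le C\lambda r_k,\qquad|\E_ke_k|\le C\nu r_k .
\end{gather*}
Smoothness gives $F(y_{k+1})\le F(x_k)-(\frac34-C\lambda)|g_k|^2$. By convexity and Young's inequality, every $x$ then satisfies
\begin{equation}\label{basic}
F(y_{k+1})\le F(x)+g_k\cdot(y_k+u_k-x)-\tfrac58|g_k|^2+C\nu r_k^2 .
\end{equation}

\emph{Energy.} Let $\phi_k=F(y_k)-\min F$ and $\mathcal E_k=\phi_k+\frac12|v_k|^2$. Take $x=y_k$ in \eqref{basic}, and use $\E_k|v_{k+1}|^2\le|u_k-g_k|^2+C\nu r_k^2$. This gives
\[
\E_k\mathcal E_{k+1}\le\mathcal E_k-\tfrac\beta2|v_k|^2-\tfrac18|g_k|^2+C\nu r_k^2\le\mathcal E_k-c\beta r_k^2 .
\]
Hence
\begin{equation}\label{energy}
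\sum_k\E r_k^2\le C\phi/\beta,\qquad\E|v_k|^2\le2\phi .
\end{equation}

\emph{Distance.} Let $z_k=y_k+u_k/\beta$. Taking $x=(1-\beta)y_k+\beta x_\star$ in \eqref{basic} yields
\[
|z_k-g_k/\beta-x_\star|^2+\frac{2\phi_{k+1}}{\beta^2}+\frac{2\phi_k}\beta\le|z_k-x_\star|^2+\frac{2\phi_k}{\beta^2}+\frac{C\nu r_k^2}{\beta^2}.
\]
Moreover, $z_{k+1}=z_k-g_k/\beta+d_k$, with $|d_k|\le C\lambda r_k/\beta$ and $|\E_kd_k|\le C\eta r_k$. Define
\[
\mathcal V_k=\E\Big[|z_k-x_\star|^2+\frac{2\phi_k}{\beta^2}+\frac2\beta\sum_{i<k}\phi_i\Big].
\]
The preceding estimates give
\[
\mathcal V_{k+1}\le\mathcal V_k+C\eta\,(\mathcal V_k\,\E r_k^2)^{1/2}+C\beta^{-1}\E r_k^2 .
\]
Run $K=\lceil10\beta\kappa\rceil$ iterations, and let $\mathcal V=\max_{k\le K}\mathcal V_k$. Summing, and using \eqref{energy} and the Cauchy--Schwarz inequality, we obtain
\[
\mathcal V\le\E|y_0-x_\star|^2+C\phi/\beta^2+C\eta\,(\mathcal VK\phi/\beta)^{1/2}.
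\]
Here $K\phi/\beta\le6R^2$ and $\phi/\beta^2\le R^2/(C_0h)^2$. For large $C_0$ and small $c_0$, it follows that
\[
\mathcal V\le\E|y_0-x_\star|^2+R^2/(2h)\le5R^2 .
\]
By \eqref{energy}, $\E|y_k-z_k|^2\le2\phi/\beta^2$. So every iterate satisfies $\E|y_k-x_\star|^2\le\E|y_0-x_\star|^2+R^2/h$. In addition,
\[
\frac1K\sum_{k<K}\E\phi_k\le\frac{\beta\mathcal V}{2K}\le\frac\phi2 .
\]
The deterministic method ends the stage at the best of $y_0,\dots,y_{K-1}$, and the randomized method at a uniformly random one. This proves both claims about a stage.

\emph{Cost.} By Lemma~\ref{lem_move} and \eqref{energy}, the expected number of queries in a stage is at most
\[
C\Big(\beta\kappa+\frac{R^2}{\kappa\beta\lambda}\Big).
\]
Take $\beta=\max\{C_0h/\sqrt\kappa,(R/\kappa)^{2/3}\}$ for the deterministic method, and $\beta=\max\{C_0h/\sqrt\kappa,(R/\kappa)^{4/5}\}$ for the randomized one. Both values are at most $1$. A stage then costs at most $Ch(\sqrt\kappa+R^{2/3}\kappa^{1/3})$ or $Ch(\sqrt\kappa+R^{4/5}\kappa^{1/5})$, respectively, and there are $h$ stages.
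\end{proof}

\end{document}
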